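# LINEAR PROGRAMMING IN A MARKOV CHAIN WITH A BOREL STATE SPACE

Claude

*Autonomous unpublished manuscript*

### A Necessary and Sufficient Condition on the Available Distributions

## SUMMARY

This paper treats a Markov process on a standard Borel space whose transition distributions are to be chosen, state by state, from subsets of a Borel family $\mathcal D$, so as to minimize the expected cost in equilibrium. The problem is shown to be equivalent to its linear program, for all Borel choices of the subsets and all Borel costs bounded below, if and only if $\mathcal D$ contains no uncountable set of mutually singular distributions. For every such $\mathcal D$, the exact worst-case number of randomizations required by $m$ side constraints is also found.

## 1. INTRODUCTION

A large literature deals with selecting one transition distribution for each state of a Markov process so that the expected cost per stage, in equilibrium, is least.

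An inventory gives the usual illustration. At stock level $x$ a target level $a$ is selected from a permitted set depending on $x$, a fee is paid, and a random demand $D$ brings the stock to $a-D$. If the selection is allowed to be random, the problem becomes a linear program in the joint equilibrium distribution of level and decision. This formulation is correct only if randomization gains nothing. When the levels range over the real line, that will be found to hold for all Borel permitted sets and all Borel costs bounded below precisely when the distribution of $D$ has a nonzero absolutely continuous part.

The linear program is due to Manne [13]. Dantzig and Wolfe [4] proved its equivalence to the original problem for finitely many states and finite or polyhedral sets of distributions, with no assumption on the chain structure. Ross [17] showed that $m$ randomizations suffice for $m$ side constraints in finite unichain models, and Borkar [2] developed the extreme-point argument for countably many states. On Borel spaces the linear program and its dual are studied by Hernández-Lerma and Lasserre [10] and Yu [19]. The closest work is that of Arapostathis and Yüksel [1], who give sufficient conditions of irreducibility and minorization type for a nonrandomized solution.

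For discounted and absorbing models more is known. Feinberg and Shwartz [9] bound the number of randomizations, Feinberg and Rothblum [8] split a randomized policy into nonrandomized ones, and Feinberg and Piunovskiy [7] remove randomization from atomless models. Piunovskiy and Zhang [16] and Dufour and Prieto-Rumeau [5, 6] describe extreme points and faces. In those models an extreme finite occupation measure is nonrandomized whatever the transition distributions may be. For equilibrium problems this is false.

The present paper determines the families of distributions for which the theorem of [4] holds. The condition is both necessary and sufficient, and involves no continuity, compactness, common density, or uniform minorization. Sufficiency comes from a splitting theorem whose hypothesis concerns only the one policy being split. Necessity is a statement about the family: if the condition fails, some problem drawn from the family violates the equivalence, though others need not. The results concern existence, and no computational procedure is claimed.

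## 2. THE PROBLEM

Throughout, the state space $X$ is a standard Borel space. A *distribution* is a probability measure on $X$; the distributions form a standard Borel space $\mathcal P(X)$. Functions and kernels are Borel. The integral of $F$ with respect to $y$ is written $y(F)$, and kernels act on measures from the right. Standard facts on Borel spaces are taken from [11], and ergodic theorems from [12].

For each state $x$ there is given a set $S_x$ of actions in a standard Borel space $A$. The set
$$Z=\{(x,a):a\in S_x\}$$
is assumed to be Borel and to contain the graph of a Borel map. A stochastic kernel $P(z,\cdot)$ gives the distribution of the next state for $z\in Z$. These data are called a *model*. A *cost* is a function $c$ on $Z$ that is bounded below. The Markov programming problem is:

> Choose a Borel map $f$ with $f(x)\in S_x$, and a distribution $\nu$, to minimize
> $$\int c(x,f(x))\,\nu(dx)\tag{2.1}$$
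> subject to
> $$\nu=\int P((x,f(x)),\cdot)\,\nu(dx).\tag{2.2}$$

Let $\mathcal D$ be a nonempty Borel subset of $\mathcal P(X)$. A model is *drawn from* $\mathcal D$ if, as in [4], the actions are the distributions themselves: $S_x\subset\mathcal D$ and $P((x,a),\cdot)=a$.

The family $\mathcal D$ will be called *narrow* if every set of pairwise singular members of $\mathcal D$ is countable. Let $|\mathcal D|$ be the number of its members, and $n_{\mathcal D}$ the number of states that are atoms of at least one member. Either number may be $\infty$, and $0\cdot\infty=0$.

## 3. EQUIVALENCE WITH A LINEAR PROGRAMMING PROBLEM

For a finite measure $y$ on $Z$, let $\bar y$ be its marginal on $X$. Call $y$ *balanced* if $\bar y=yP$. The linear program is:

> Minimize
> $$y(c)\tag{3.1}$$
> subject to
> $$y\ge0,\qquad y(Z)=1,\qquad \bar y=yP.\tag{3.2}$$

A solution of (3.2) is called *feasible*.

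The *surplus* of a set $E$ of state-action pairs is $\sum_x\max(|E_x|-1,0)$, where $E_x$ is the section at $x$. The states with $|E_x|\ge2$ are its *branch points*. The surplus of a measure is the least surplus of a Borel set carrying it, and a measure of surplus zero is *pure*. By the Lusin–Souslin theorem, a Borel set of surplus zero is the graph of a Borel map on a Borel subset of $X$. Hence (2.1, 2.2) is the problem (3.1, 3.2) restricted to pure points.

Every balanced $y$ can be written $y=\nu\pi$, where $\nu=\bar y$ and $\pi$ is a *policy*, that is, a stochastic kernel with $\pi(x,\cdot)$ carried by $\{x\}\times S_x$. Then $\nu$ is invariant for $Q=\pi P$. Call $y$ *nonsingular* if for $\nu$-almost every $x$ there is an $n\ge1$ such that $Q^n(x,\cdot)$ is not singular to $\nu$. This holds, for instance, when $Q$ is positive Harris recurrent.

**Lemma 1.** *The family $\mathcal D$ is narrow if and only if there is a distribution $\lambda$ to which no member of $\mathcal D$ is singular. In that case every feasible point of every model drawn from $\mathcal D$ is nonsingular.*

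*Proof.* If $\mathcal D$ is narrow, take a maximal pairwise singular subfamily, and let $\lambda$ be a convex combination of its members with positive weights. Conversely, given $\lambda$, the absolutely continuous parts of pairwise singular members have densities living on almost disjoint sets of positive $\lambda$-measure. There can be only countably many of these.

Now let $y=\nu\pi$ be feasible, and let the $\nu$-null set $B$ carry the part of $\lambda$ singular to $\nu$. Since $yP=\nu$, we have $P(z,B)=0$ for $y$-almost every $z$. For such $z$, if $P(z,\cdot)$ were singular to $\nu$ it would be singular to $\lambda$, which is excluded. But if $Q(x,\cdot)$ is carried by a $\nu$-null set, so is $P(z,\cdot)$ for $\pi(x,\cdot)$-almost every $z$. This can therefore happen only for a $\nu$-null set of $x$. ∎

The next statement takes the place of the Lemma of [4]. It is proved in Secs. 4 and 5.

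**Theorem 1.** *In any model, let $y$ be feasible and nonsingular, and let $g=(g_1,\dots,g_m)$ be $y$-integrable, $m\ge0$. Then there are a probability space $(\Omega,\gamma)$ and a measurable family of feasible points $y_\omega$ such that*
$$y=\int y_\omega\,\gamma(d\omega),\qquad y_\omega(g)=y(g),$$
*and each $y_\omega$ is carried by a Borel set of surplus at most $m$ whose branch points are atoms of $\bar y$.*

The main result is the following.

**Theorem 2.** *Let $\mathcal D$ be a nonempty Borel family of distributions, let $m\ge0$, and put*
$$r=\min\{m,\ n_{\mathcal D}(|\mathcal D|-1)\}.$$

*(a) Let $\mathcal D$ be narrow. For every model drawn from $\mathcal D$, every cost $c$, every feasible $y$, and every $y$-integrable $g=(g_1,\dots,g_m)$, there is a feasible $y'$ of surplus at most $r$ with $y'(g)=y(g)$ and $y'(c)\le y(c)$.*

*(b) The number $r$ cannot be lowered. There are a model drawn from $\mathcal D$ and bounded $g_1,\dots,g_m$ such that feasible points with $y(g)=0$ exist, and all of them have surplus $r$.*

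*(c) Let $\mathcal D$ not be narrow. There are a model drawn from $\mathcal D$ with two actions at each state, and a cost with values in $\{0,1\}$, such that the minimum of (3.1, 3.2) is $0$ and the minimum of (2.1, 2.2) is $1$. Every feasible point of finite surplus has cost $1$.*

Take $m=0$. If $\mathcal D$ is narrow, the two problems have the same infimum, and one attains it whenever the other does. By (c), this is true of all problems drawn from $\mathcal D$ only if $\mathcal D$ is narrow. Since (a) preserves the values $y(g)$, it covers side constraints given by inequalities as well as by equations.

*Proof of (a).* By Lemma 1, Theorem 1 applies. Since $\int y_\omega(c)\,d\gamma=y(c)$, some $\omega$ has $y_\omega(c)\le y(c)$. An atom of $\bar y=yP$ is an atom of some member of $\mathcal D$. So the carrier of $y_\omega$ has at most $n_{\mathcal D}$ branch points, with at most $|\mathcal D|$ actions at each. ∎

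*Proof of (b).* If $r=0$, offer one and the same distribution at every state and take $g=0$.

Otherwise choose distinct states $x_1,\dots,x_k$, where $k=\min(n_{\mathcal D},r)$, and members $p_i$ of $\mathcal D$ with $p_i(\{x_i\})>0$. Put $p_{k+1}=p_1$. Choose finite sets $S_{x_i}\subset\mathcal D$ containing $p_{i+1}$ with $\sum_i(|S_{x_i}|-1)=r$, and let $S_x=\{p_1\}$ at the other states. Impose the $r$ homogeneous equations stating that all actions at $x_i$ have the same mass, for each $i$. Let the remaining $g_j$ be zero.

The feasible points satisfying these equations are the measures $\nu\pi$, where $\pi$ chooses uniformly and $\nu$ is invariant for $\pi P$. Such a $\nu$ exists, because the states other than the $x_i$ share one transition distribution and may be merged to give a finite chain. Each $x_i$ is reached with positive probability from every state, so every invariant $\nu$ charges it. The surplus is therefore $r$. ∎

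Part (c) is proved in Sec. 6. The inventory problem of Sec. 1 is a case of the following.

**Corollary.** *Let $\mathcal D$ consist of all translates of a distribution $\rho$ on $\mathbb R^d$. If $\rho$ is singular to Lebesgue measure, (c) applies. Otherwise (a) applies, with $r=0$ if $\rho$ is atomless and $r=m$ if $\rho$ has an atom.*

*Proof.* The family is $\sigma$-compact, hence Borel. If $\rho$ is not singular, take a nondegenerate Gaussian $\lambda$ in Lemma 1. If $\rho$ is carried by a Lebesgue-null set $B$, then $\int\lambda(B+a)\,da=0$ for every distribution $\lambda$, by Fubini's theorem. Thus some translate of $\rho$ is singular to $\lambda$. The values of $r$ follow from its definition. ∎

## 4. THE SPLITTING PROCEDURE—A SINGLE STEP

All but a small part of $y$ will be represented as a discounted occupation measure, which can be split. The small remainder will then be used to restore the balance of each piece.

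### The Return Kernel

Let $y=\nu\pi$ be feasible and nonsingular, and let $Q=\pi P$. A Borel set $B$ is *absorbing* if $Q(x,B)=1$ for all $x\in B$. It is *invariant* if $Q1_B=1_B$ holds $\nu$-almost everywhere. The invariant sets form a $\sigma$-field, and the restriction of $\nu$ to one of them is an invariant measure. Three standard facts will be used.

1. A Borel set $B_0$ of full measure for a finite invariant measure contains an absorbing set of full measure, namely $\bigcap_k B_k$, where $B_{k+1}=\{x\in B_k:Q(x,B_k)=1\}$.

2. If $\nu$ is ergodic (every invariant set has measure $0$ or $1$) and $F$ is bounded, then $k^{-1}\sum_{j<k}Q^jF\to\nu(F)$ in $L^1(\nu)$. Consequently every finite invariant measure $\xi\ll\nu$ is a multiple of $\nu$.

3. If every set of positive $\nu$-measure is reached with positive probability from every state, then there are $C$, $n\ge 1$, and $\delta>0$ with $\nu(C)>0$ and $Q^n(x,B)\ge\delta\nu(B\cap C)$ for all $x\in C$ and all $B$. This is the small-set theorem [14, Sec. 5.2].

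The construction below uses the regeneration technique of Nummelin [15].

**Lemma 2.** *There are countably many disjoint absorbing sets $X_i$, with $\kappa_i=\nu(X_i)>0$ and $\sum\kappa_i=1$, such that each $\nu_i=\nu(\cdot\mid X_i)$ is ergodic. There are also distributions $\varphi_i\ll\nu_i$ and a nonnegative kernel $R$, with $R(x,\cdot)$ carried by $X_i$ for $x\in X_i$, having the following properties, where $t=R1$.*

*(i) If $\rho\ll\nu$ is a finite measure with $\rho(t)<\infty$, then $\rho R\ll\nu$ and*
$$\rho R-\rho RQ=\rho-\sum_i\rho(X_i)\varphi_i.\tag{4.1}$$

*(ii) For each $i$, the numbers $\varphi_iQ^k(t)$ are finite and are $o(k)$ as $k\to\infty$.*

*Proof.* Suppose the invariant $\sigma$-field had an atomless part $J$ of positive measure. For each $k$, divide $J$ into finitely many invariant sets of measure below $1/k$. By fact 1, for almost every $x\in J$ all the $Q^n(x,\cdot)$ are carried by the cell containing $x$, for every $k$. They are then carried by a null set, contrary to nonsingularity.

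So countably many atoms of the invariant $\sigma$-field exhaust $\nu$. In each choose an absorbing set $X_i$ of full measure, at every point of which the nonsingularity condition holds. Let $B\subset X_i$ have positive measure. By fact 2, the states of $X_i$ from which $B$ can be reached have full $\nu_i$-measure. For every $x\in X_i$, some $Q^n(x,\cdot)$ is not singular to $\nu_i$ and so charges these states. Thus fact 3 applies on $X_i$.

Work on one $X_i$, and omit the index. Put $\varphi=\nu(\cdot\mid C)$ and $K=\sum_{k\ge0}2^{-k-1}Q^k$, so that
$$2K=I+KQ=I+QK.\tag{4.2}$$
For a suitable positive multiple $s$ of $1_C$, the kernel $N(x,\cdot)=K(x,\cdot)-s(x)\varphi$ is nonnegative. Define
$$G=\sum_{j\ge0}N^j,\qquad R=GK;$$
then $t=G1$. Since $N\le K$ and $\nu K=\nu$, the kernel $R$ preserves absolute continuity with respect to $\nu$.

If $\rho(t)<\infty$, then $\xi=\rho G$ is finite and $\xi-\xi K=\rho-\xi(s)\varphi$. Comparing total masses gives $\xi(s)=\rho(X)$. By (4.2), $\xi-\xi K=\xi K-\xi KQ$. This is (4.1) for one class. Summing over the classes proves (i), with $R=0$ outside them.

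Iterating $\nu=\nu(s)\varphi+\nu N$ gives $\nu(s)\varphi(t)\le1$. Hence $e=\varphi(t)s-1$ is bounded and $\nu(e)\le0$. From $t=1+Nt$, the function $u=Kt$ equals $t+e$. By (4.2), $Qu=u+e$ wherever $u$ is finite. Since $\varphi(u)<\infty$, induction gives
$$0\le\varphi Q^k(u)=\varphi(u)+\sum_{j<k}\varphi Q^j(e).$$
As $\varphi\le\nu/\nu(C)$, fact 2 shows that the right side divided by $k$ tends to $\nu(e)\le0$. It is therefore $o(k)$. Since $t\le u+1$, (ii) follows. ∎

### Extreme Rays

The next lemma is a form of the integral representation of von Weizsäcker and Winkler [18].

**Lemma 3.** *Let $w\ge1$ and $F_1,F_2,\dots$ be real functions on a standard Borel space $Y$, with each $F_j/w$ bounded. Let $\mathcal C$ be the cone of measures $\eta$ with $\eta(w)<\infty$ and $\eta(F_j)=0$ for all $j$. Every nonzero member of $\mathcal C$ is the average, under a probability measure, of a measurable family of measures spanning extreme rays of $\mathcal C$.*

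*Proof.* Replacing $\eta$ by $w\eta$ and $F_j$ by $F_j/w$, and normalizing, we may suppose that $w=1$ and that $\eta$ is a probability measure. The $F_j$, together with countably many indicators separating points, embed $Y$ as a Borel subset of a countable product of compact intervals. The probability measures on this product under which the coordinates $F_j$ have mean zero form a metrizable compact convex set. By Choquet's theorem, $\eta$ is an average of its extreme points. Since $\eta$ is carried by $Y$, so are almost all of these. ∎

### The Splitting Step

Call a set of pairs *admissible* if its surplus is at most $m$ and its branch points are atoms of $\bar y$.

**Lemma 4.** *Let $y$ be a nonzero, balanced, nonsingular measure, and let $g=(g_1,\dots,g_m)$ be integrable with $y(g)=0$. Let $\ell$ be a Borel map from $A$ to a finite set $A'$, and let $0<\varepsilon<1$. Then there are balanced measures $y_1,y_2,\dots$, each having the same null sets as $y$, and admissible Borel sets $E_k\subset X\times A'$, such that*
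$$\sum_k y_k=y,\qquad y_k(g)=0,\qquad \sum_k y_k\{(x,a):(x,\ell(a))\notin E_k\}\le3\varepsilon\,y(Z).$$

*Proof.* Normalize $y$ to have mass one, and write $y=\nu\pi$, $Q=\pi P$.

**(1) Reduction to finitely many actions.** Let $Z'$ consist of the pairs $(x,j)$ for which $\pi(x,\cdot)$ charges $\{\ell=j\}$. Let $\Lambda((x,j),\cdot)$ be $\pi(x,\cdot)$ conditioned on that event. Consider the model on $Z'$ with transition kernel $\Lambda P$, and the function $\Lambda g$, set equal to zero where it is undefined.

The image $y'$ of $y$ in $Z'$ is feasible, has the same chain $Q$, and satisfies $y'\Lambda=y$. If measures $y_k'$ satisfy the lemma for $y'$ and $\Lambda g$, then the $y_k'\Lambda$ satisfy it for $y$ and $g$.

It may thus be assumed that $A=A'$, that $\ell$ is the identity, and that $\pi$ gives positive probability to every available action. Then $P((x,a),\cdot)\ll Q(x,\cdot)$, so no action leads out of an absorbing set. Apply Lemma 2 and discard the states outside $\bigcup X_i$.

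**(2) Discounting and return.** For $0<\beta<1$ put
$$b_i=(1-\beta)^2\sum_{k\ge0}\beta^k\varphi_iQ^{k+1}(t).$$
By Lemma 2(ii), each $b_i$ is finite and tends to zero as $\beta\uparrow1$. By dominated convergence, $\beta$ can be fixed so that $\sum_i\kappa_ib_i/(1+b_i)<\varepsilon$. Define
$$\varphi=\sum_i\frac{\kappa_i}{1+b_i}\,\varphi_i,\qquad \eta^0=(1-\beta)\sum_{k\ge0}\beta^k\varphi Q^k\pi,\qquad L=I+(1-\beta)PR\pi .$$
Here $L$ is a kernel from $Z$ to $Z$. Consider the finite measures $\eta$ on $Z$ satisfying
$$\bar\eta=\beta\,\eta P+(1-\beta)\,\tau\varphi,\qquad \tau=\eta(Z)/\varphi(X).\tag{4.3}$$
The measure $\eta^0$ is one of them, with $\tau=1$.

Every such $\eta$ is absolutely continuous with respect to $y$. Indeed, by fact 1 any $\nu$-null set lies in a $\nu$-null set $B$ with absorbing complement. Then $\eta P(B)\le\bar\eta(B)$ and $\varphi(B)=0$, so (4.3) forces $\bar\eta(B)=0$. Since $\pi$ charges every action, $\eta\ll y$. Also $\eta P\ll\nu$, by (4.3).

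No action leads from one class to another, so $\eta P(X_i)=\bar\eta(X_i)$, and by (4.3) both equal $\tau\varphi(X_i)$. If $\eta L$ is finite, (4.1) applies to $\rho=\eta P$ and gives
$$\overline{\eta L}-\eta LP=\bar\eta-\eta P+(1-\beta)(\eta P-\tau\varphi)=0 .$$
Thus *$\eta L$ is balanced whenever it is finite*.

In particular $\eta^0L=\xi\pi$, where $\xi\ll\nu$ and
$$\xi(X_i)=\frac{\kappa_i}{1+b_i}(1+b_i)=\kappa_i .$$
So $\xi$ is finite and invariant, and $\xi=\nu$ by fact 2. We have shown that
$$\eta^0L=y,\qquad (y-\eta^0)(Z)<\varepsilon.\tag{4.4}$$

**(3) The extreme rays.** Put $w=L(1+|g|)$, so that $w\ge1$ and $\eta^0(w)<\infty$. On $Y=\{w<\infty\}$ the function $Lg$ is defined and $|Lg|\le w$. Let $\mathcal C$ be the cone of measures on $Y$ satisfying (4.3), $\eta(w)<\infty$, and $\eta(Lg)=0$. It suffices to test (4.3) on a countable generating algebra, so $\mathcal C$ has the form required in Lemma 3. By (4.4), $\eta^0\in\mathcal C$.

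Let $\eta$ span an extreme ray of $\mathcal C$. A dimension count, of the kind used in [4, 5, 9], will show that $\eta$ has an admissible carrier.

Write $\eta=\bar\eta\sigma$ with $\sigma$ a policy, and put $M=\beta P\sigma$ and $\alpha=(1-\beta)\tau\varphi\sigma$. Then $\eta=\alpha+\eta M=\sum_{k\ge0}\alpha M^k$. The measure $\zeta=\sum_{k\ge0}2^{-k-1}\alpha M^k$ has the same null sets as $\eta$, and
$$\zeta=\bar\zeta\sigma,\qquad \sum_{j\ge0}\zeta M^j\le\eta.$$
Let $H$ be the space of $h\in L^\infty(\eta)$ with $\sigma h=0$ $\bar\eta$-almost everywhere. For $h\in H$ define the signed measure
$$\delta_h=\sum_{j\ge0}(h\zeta)M^j .$$
Then $|\delta_h|\le\|h\|_\infty\eta$. Since $\delta_h-\delta_hM=h\zeta$, the linear map $h\mapsto\delta_h$ is injective. The marginal of $h\zeta$ is zero, so $\bar\delta_h=\beta\delta_hP$, and hence $\delta_h(Z)=0$.

If $\dim H>m$, some nonzero $h$ with $\|h\|_\infty\le1$ has $\delta_h(Lg)=0$. Then $\eta\pm\delta_h\in\mathcal C$. But $\delta_h$ is nonzero and has total mass zero, so it is not a multiple of $\eta$. This contradicts extremality, and therefore $\dim H\le m$.

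Let $B$ be the set of states where $\sigma$ is not a point mass. Let $h_0$ be the indicator of the first action charged by $\sigma(x,\cdot)$, minus the probability of that action. Restricting $h_0$ to disjoint subsets of $B$ of positive $\bar\eta$-measure gives linearly independent members of $H$. Hence $\bar\eta$ restricted to $B$ consists of at most $m$ point masses, and these are atoms of $\nu$ because $\bar\eta\ll\nu$. Such a point, with $j$ actions charged, contributes $j-1$ to $\dim H$. After the rest of $B$ is removed, the pairs charged by $\sigma$ form an admissible Borel carrier $E(\eta)$ of $\eta$.

**(4) Grouping.** By Lemma 3, $\eta^0=\int\eta_\omega\,d\gamma$, where each $\eta_\omega$ spans an extreme ray of $\mathcal C$. All the $\eta_\omega$ are absolutely continuous with respect to $y$, and $L^1(y)$ is separable. So some sequence $\eta_{\omega_1},\eta_{\omega_2},\dots$ is dense among them in the total variation norm.

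Let $\Omega_k$ be the set of $\omega$ for which $k$ is the first index with $\|\eta_\omega-\eta_{\omega_k}\|<\varepsilon$. These sets are measurable, since the norm can be computed on a countable algebra. Put
$$E_k=E(\eta_{\omega_k}),\qquad y_k^*=\int_{\Omega_k}\eta_\omega L\,d\gamma .$$
The $y_k^*$ are balanced, have sum $y$, and satisfy $y_k^*(g)=0$. For $\omega\in\Omega_k$ we have $\eta_\omega(Z\setminus E_k)<\varepsilon$. Since $\eta_\omega L\ge\eta_\omega$, (4.4) gives
$$\sum_k y_k^*(Z\setminus E_k)\le\varepsilon+(y-\eta^0)(Z)\le2\varepsilon .$$
The measures $y_k=(1-\varepsilon)y_k^*+\varepsilon2^{-k}y$, $k\ge1$, have all the properties required. ∎

## 5. ITERATION AND PROOF OF THEOREM 1

Subtract constants from $g$ so that $y(g)=0$.

First, a balanced measure $y'=\nu'\pi'$ with the same null sets as $y=\nu\pi$ is again nonsingular, and its marginal has the same atoms. For $\nu'$ is equivalent to $\nu$, and $\pi'(x,\cdot)$ is equivalent to $\pi(x,\cdot)$ for almost every $x$. On an absorbing set of such $x$, induction shows that $(\pi'P)^n(x,\cdot)$ is equivalent to $(\pi P)^n(x,\cdot)$ for all $n$. Lemma 4 can therefore be applied to its own output.

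Choose Borel maps $\ell_n$ from $A$ to finite sets such that any two distinct actions have different images for all large $n$. Put $y_\emptyset=y$. Given $y_v$ for a word $v$ of $n-1$ positive integers, apply Lemma 4 with $\ell_n$ and $\varepsilon=2^{-n}$ to obtain measures $y_{vk}$ and admissible sets $E_{vk}$. For $v$ of length $n$ write
$$\tilde E_v=\{(x,a)\in Z:(x,\ell_n(a))\in E_v\}.$$
Then
$$\sum_k y_{vk}=y_v,\qquad \sum_{|v|=n}y_v(Z\setminus\tilde E_v)\le3\cdot2^{-n}.\tag{5.1}$$

Let $\Omega$ be the space of infinite sequences of positive integers, and $[v]$ the set of those beginning with $v$. By Kolmogorov's extension theorem there is a probability measure $\Gamma$ on $Z\times\Omega$ with $\Gamma(B\times[v])=y_v(B)$. Let $\gamma$ be its marginal on $\Omega$, and let $y_\omega$ be the conditional distribution on $Z$ given $\omega$. Then $y=\int y_\omega\,d\gamma$.

Suppose $F$ is $y$-integrable and $y_v(F)=0$ for every $v$. The integrable function $\omega\mapsto y_\omega(F)$ has integral zero over every $[v]$, so it vanishes almost everywhere. Apply this to $g_1,\dots,g_m$, and to the functions $1_B(x)-P((x,a),B)$ with $B$ in a countable generating algebra. It follows that almost every $y_\omega$ is feasible and satisfies $y_\omega(g)=0$.

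By (5.1) and the Borel–Cantelli lemma for $\Gamma$, almost every $y_\omega$ is carried by the Borel set
$$E_\omega=\bigcup_{j}\bigcap_{n\ge j}\tilde E_{\omega|n}.$$
Any finite subset of $E_\omega$ is, for large $n$, mapped injectively into the admissible set $E_{\omega|n}$ by $(x,a)\mapsto(x,\ell_n(a))$. So every finite subset of $E_\omega$ is admissible, and hence $E_\omega$ is admissible. Removing a $\gamma$-null set from $\Omega$ completes the proof. ∎

## 6. THE COUNTEREXAMPLE AND PROOF OF NECESSITY

It remains to prove Theorem 2(c). A model will be constructed in which each state reveals the preceding state and action. A cost depending on the state alone can then test whether the past actions were chosen by a fair coin.

Let $\mathcal D$ not be narrow. Then $X$ is uncountable, and by the Borel isomorphism theorem it may be identified with the Cantor space $\{0,1\}^{\mathbb N}$. Give $\mathcal P(X)$ the corresponding weak topology. The next lemma is closely related to the theorem of Burgess and Mauldin [3] on orthogonal measures, and uses a construction of the same type.

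**Lemma 5.** *There are a continuous map $x\mapsto q_x$ from $X$ into $\mathcal D$ and a Borel map $d:X\to X$ such that $q_x\{x':d(x')=x\}=1$ for every $x$.*

*Proof.* Being Borel, $\mathcal D$ is the image of a complete separable metric space $W$ under a continuous map $u\mapsto p_u$. Call $U\subset W$ *negligible* if there is a distribution to which no $p_u$, $u\in U$, is singular. Subsets and countable unions of negligible sets are negligible. Hence the union $W_0$ of all negligible open sets is negligible. By Lemma 1, the closed set $W_1=W\setminus W_0$ is nonempty.

No nonempty relatively open $V\subset W_1$ is negligible, since otherwise the open set $V\cup W_0$ would be. Therefore, given finitely many distributions, $V$ contains a point $u$ with $p_u$ singular to their average, and so to each of them.

Put $V_\emptyset=W_1$, and suppose nonempty relatively open sets have been assigned to the binary words of length $n-1$. For each word $v$ of length $n$ in turn, choose $u_v$ in the set assigned to its parent, so that the $p_{u_v}$ are pairwise singular. These distributions have disjoint Borel carriers. Approximate the carriers by clopen sets, with respect to the sum of the distributions, and remove overlaps. This gives disjoint clopen sets $C_v$ with $p_{u_v}(C_v)>1-2^{-n}$.

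By continuity, this inequality persists on a relatively open neighborhood $V_v$ of $u_v$. Take $V_v$ of diameter below $2^{-n}$, with closure inside the set of its parent.

For $x\in X$ the sets $V_{x|n}$ meet in a single point $u(x)$, which depends continuously on $x$. Put $q_x=p_{u(x)}$. By the Borel–Cantelli lemma, $q_x$-almost every $x'$ lies in $C_{x|n}$ for all large $n$. Let $d_n(x')=v000\ldots$ if $x'\in C_v$ with $|v|=n$, and $d_n(x')=000\ldots$ if there is no such $v$. Take $d=\lim d_n$ where the limit exists, and $d=000\ldots$ elsewhere. ∎

*Proof of Theorem 2(c).* For $a\in\{0,1\}$, let $ax$ be the sequence $x$ with $a$ prefixed. Set
$$S_x=\{q_{0x},\,q_{1x}\},$$
and identify $Z$ with $X\times\{0,1\}$. Define $\theta:X\to Z$ by $\theta(x')=(x,a)$ when $d(x')=ax$, and let $T:X\to X$ be the first component of $\theta$. By Lemma 5, $\theta=z$ almost surely under $P(z,\cdot)$. Thus any measure $y$ on $Z$ is the image of $yP$ under $\theta$. For feasible $y$ this gives
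$$y=\theta_*\bar y,\qquad T_*\bar y=\bar y.\tag{6.1}$$

The kernel $Q(x,\cdot)=\tfrac12(q_{0x}+q_{1x})$ is weakly continuous on a compact space. Its invariant distributions therefore form a nonempty compact convex set. Let $\nu$ be an extreme point of this set, and let $y^*$ be the product of $\nu$ with a fair coin. Then $y^*$ is feasible.

The measure $\nu$ is ergodic for $T$. For if $T^{-1}B=B$, then $Q(x,B)=1_B(x)$ for all $x$. The restrictions of $\nu$ to $B$ and to its complement are then $Q$-invariant, so $\nu(B)$ is $0$ or $1$.

Let $X_0$ be the Borel set of those $x$ for which
$$\frac1n\sum_{k<n}1_C(T^kx)\longrightarrow\nu(C)\quad\text{for every clopen }C.\tag{6.2}$$
There are countably many clopen sets, so $\nu(X_0)=1$ by Birkhoff's theorem. Also $T^{-1}X_0=X_0$. Let the cost be $0$ at states in $X_0$ and $1$ elsewhere. Then $y^*(c)=0$, and the minimum of the linear program is $0$.

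Let $y$ be any feasible point. By (6.1), the restriction of $\bar y$ to $X_0$ is $T$-invariant. Integrating (6.2) against it gives $\bar y(C\cap X_0)=\bar y(X_0)\nu(C)$ for all clopen $C$, and hence for all Borel $C$. So $\bar y\ge\bar y(X_0)\nu$. Applying $\theta$ and using (6.1), we obtain
$$y\ge\bigl(1-y(c)\bigr)\,y^*.\tag{6.3}$$

Every carrier of $y^*$ contains both actions at $\nu$-almost every state. Moreover, $\nu$ is not carried by a finite set: if it consisted of $k$ atoms, $y^*$ would have $2k$ atoms, whereas $y^*=\theta_*\nu$ could have at most $k$. Thus $y^*$ has infinite surplus. By (6.3), every feasible point of finite surplus has cost $1$.

Finally, the choice $a=0$ at every state gives a weakly continuous kernel, which has an invariant distribution. The problem (2.1, 2.2) is therefore feasible, and its minimum is $1$. ∎
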